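# On the breakdown point of kernel M-estimators for a Gaussian functional regressor

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how many observations must be altered to ruin a kernel M-estimator of regression at a fixed proportion of future curves. The regressor is centred Gaussian, proximity is measured by a seminorm, and the kernel is bounded above and below on its support.

Under a growth condition on small balls, satisfied by fractional Brownian motion in the supremum norm, the breakdown point decays like a power of the small ball probability. We compute this power for Hilbert norms with polynomially decaying eigenvalues. For Brownian motion in $L^2$, with balls holding a diverging number $n^{o(1)}$ of curves, it takes $n^{64/(9\pi^2)+o(1)}$ altered pairs, or $n^{4(\sqrt3-1)/3+o(1)}$ altered responses.

We then optimize over all deterministic seminorms and bandwidths. Among estimators that learn the linear regressions in $d$ directions, with $d\to\infty$ and $d=o(\log n)$, the breakdown point can stay away from zero if and only if $d\,n^{-4/d}$ is bounded. When this quantity diverges, the best breakdown point is $\exp\{-\Theta(d\,n^{-4/d})\}$.

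## 1 Introduction

Azzedine, Laksaci and Ould-Saïd (2008) carried the kernel M-estimator of Collomb and Härdle (1986) over to functional regressors. They expressed its rate of almost complete (a.co.)¹ convergence through small ball probabilities, as Ferraty and Vieu (2006) had done for the local mean. Further asymptotic results were obtained by Crambes *et al.* (2008) and Boente and Vahnovan (2015).

The reason for using such estimators is their resistance to outliers, which these convergence theorems do not measure. Any local estimator can be ruined at one point by filling one ball with outliers; see Giloni and Simonoff (2005) for breakdown at a point. For prediction, what matters is whether a few outliers can ruin it at many points. In fixed dimension they cannot; see Section 4, and Zhao and Wan (2024) for risk bounds under such attacks.

We show that for Gaussian curves they can, and we determine how far the choice of seminorm can prevent it.

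- Theorem 1 concerns any fixed seminorm whose small ball exponent satisfies a growth condition. An arbitrarily small proportion of curves of slightly reduced amplitude takes over the small balls around almost every curve.
- Theorem 2 gives the exact breakdown exponents for Hilbert norms with polynomially decaying eigenvalues.
- Theorem 3 allows every deterministic seminorm and bandwidth. Learning $d\to\infty$ linear directions is possible as soon as $d=o(\log n)$. Doing so with a positive breakdown point requires $n\ge(cd)^{d/4}$ for some $c>0$, and this is sufficient. The necessity holds even when every curve is clean and only responses are altered.

The mechanism is that the neighbours of a typical curve are not typical curves. Related effects are known in three settings.

- In high dimension, central or low-variance points are neighbours of many others (Hall *et al.* (2005), Radovanović *et al.* (2010)).
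- The density theorem can fail for Gaussian measures, and nearest neighbour rules can then be inconsistent. See Cérou and Guyader (2006), Preiss *et al.* (2021), and, for recent work, Györfi *et al.* (2026) and [24].
- Small balls with a random centre were studied, and compared with optimal quantization, by Dereich (2003) and Dereich and Lifshits (2005).

The last line of work is the closest to our proofs. Lemma 3.2 is essentially contained in it, and the exponent $\rho_{xy}$ of Theorem 2 is the ratio of two known constants, those of Dereich (2003) and Luschgy and Pagès (2004). The main new tools are Lemmas 3.3 and 3.5, which quantify the effect without any Hilbert structure.

Section 2 defines the estimator and its breakdown points. The theorems are stated in Section 3 and deduced there from six lemmas. Section 4 discusses their scope, Section 5 treats fractional Brownian motion, and the Appendix proves the lemmas.

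¹ $U_n\to0$ a.co. means that $\sum_n\mathbb P(|U_n|>r)<\infty$ for every $r>0$.

## 2 The model

Let $X$ be a centred Gaussian element of a separable Banach space $\mathcal F$, with law $\mu$. Let $Y$ be a real response with arbitrary conditional law. The sample $(X_i,Y_i)_{i\le n}$ consists of independent copies of $(X,Y)$, and $X$ itself serves as an independent test curve.

Let $\|\cdot\|$ be a continuous seminorm on $\mathcal F$, with closed balls $B(x,h)$. Given a kernel $K$, a score $\psi$ and a bandwidth $h$, the estimator is

$$
\widehat\theta_x=\sup\Big\{t:\ \sum_{i=1}^nK\big(\|x-X_i\|/h\big)\,\psi(Y_i-t)>0\Big\}. \tag{1}
$$

It is left undefined when $B(x,h)$ contains no $X_i$.

We adapt the replacement breakdown point of Donoho and Huber (1983). Fix $\tau\in(0,1)$. Say that $m$ replacements *ruin* the estimator if, for every $y_0>0$, one can replace at most $m$ pairs so that

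$$
\mu\{x:\ \widehat\theta_x\text{ is defined and }|\widehat\theta_x|>y_0\}\ge\tau .
$$

Let $\varepsilon_n^{xy}$ be the least such $m/n$, with $\min\emptyset=\infty$. Define $\varepsilon_n^{y}$ in the same way when only responses may be changed. Thus $\varepsilon_n^{xy}\le\varepsilon_n^y$.

We write

$$
\phi_x(h)=\mu(B(x,h)),\qquad L_0(h)=-\log\phi_0(h),\qquad L(h)=\mathbb E\big[-\log\phi_X(h)\big].
$$

Let $P_x$ be $\mu$ conditioned on $B(x,h)$. A *neighbour* of $X$ is a curve $X'$ with conditional law $P_X$ given $X$. For a Borel set $T$, the total weight that a curve $z$ receives from the test curves in $T$ is

$$
w_T(z)=\int_{T\cap B(z,h)}\frac{\mu(dx)}{\phi_x(h)} .
$$

## 3 Main results

We write w.h.p. for "with probability tending to one". The hypotheses are the following.

**(H1)** $K$ is measurable, vanishes outside $[0,1]$, and $0<K_-\le K\le K_+<\infty$ on $[0,1]$.

**(H2)** $\psi$ is bounded and nondecreasing, and $t\psi(t)>0$ for $t\ne0$.

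**(H3)** The bandwidth $h=h_n$ is deterministic and $n\phi_X(h_n)\to\infty$ in probability.

**(H4)** $L_0(h)\to\infty$ as $h\to0$, and there is $a>1$ such that $L_0(h)\ge2L_0(ah)$ for all small $h$.

Hypotheses (H1) and (H2) are in force throughout. For $r>0$ choose $\beta_r\in(0,1/2)$ such that

$$
(1-\beta_r)K_-\min\{\psi(r),-\psi(-r)\}>\beta_rK_+\sup|\psi|,
$$

and put $\beta=\beta_1$. Evaluating the sum in (1) at $t=y\mp r$ gives, for every nonempty ball and every $y$:

$$
\begin{aligned}
&\text{if at most a proportion }\beta_r\text{ of its responses are }<y,\text{ then }\widehat\theta_x\ge y-r;\\
&\text{if at most a proportion }\beta_r\text{ of its responses are }>y,\text{ then }\widehat\theta_x\le y+r.
\end{aligned}\tag{2}
$$

Let $\widehat p_x(S)$ be the proportion of the sample curves in $B(x,h)$ that belong to $S$, taken as zero for an empty ball. Given their number, these curves are independent with law $P_x$. Hence

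$$
\mathbb E\,\widehat p_x(S)\le P_x(S). \tag{3}
$$

**Theorem 1** *Assume (H4). There are $\sigma,c\in(0,1)$, depending only on $a$, with the following properties.*

*(i) For $\mu$-almost every $x$, we have $\mathbb P(\sigma X\in B(x,h))\ge\phi_x(h)^{1-2c}$ for all sufficiently small $h$.*

*(ii) If $h_n\to0$ and (H3) holds, then w.h.p.*

$$
e^{-2L(h_n)}\le\varepsilon_n^{xy}\le e^{-cL(h_n)}.
$$

*(iii) Fix $\epsilon\in(0,1)$ and $y^*\in\mathbb R$. Replace each pair, independently with probability $\epsilon$, by $(\sigma X_i,y^*)$. Let $\bar h_n\to0$ and $k_n/\log n\to\infty$. Then, for $\mu$-almost every $x$,*

$$
\sup_h|\widehat\theta_x-y^*|\longrightarrow0\quad a.co.
$$

*The supremum is over all $h\le\bar h_n$ for which $B(x,h)$ contains at least $k_n$ observed curves, and is zero if there is no such $h$.*

**Proof.** For $b\in[1/2,1]$ put

$$
V(x;b,h)=-\log\mathbb P\big(\sqrt b\,X\in B(x,h)\big),\qquad\Lambda(b,h)=\int V(x;b,h)\,\mu(dx),
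$$

so that $L(h)=\Lambda(1,h)$. We use three lemmas.

**Lemma 3.1** *Assume (H3). The seminorm may depend on $n$.*

*(a) If $\mathbb P(X'\in S_n)\to1$, then $\varepsilon_n^y=O_{\mathbb P}(\mu(S_n))$.*

*(b) Let $\nu_n$ be probability measures and $\epsilon_n\le1$. If $\epsilon_n\nu_n(B(X,h))/\phi_X(h)\to\infty$ in probability, then $\varepsilon_n^{xy}\le\epsilon_n$ w.h.p.*

*(c) If $\mu(T_n^c)\le\tau/2$, $\mathbb P(X'\in S_n)\to1$ and $w_{T_n}\le W_n$ on $S_n$, then $\varepsilon_n^y\ge\beta\tau/(3W_n)$ w.h.p. If $S_n=\mathcal F$, the same bound holds for $\varepsilon_n^{xy}$.*

**Lemma 3.2** *For $b\in[1/2,1]$, the variable $U=\sqrt{2V(X;b,h)}$ satisfies*

$$
\operatorname{Var}U\le1/b,\qquad\mathbb P\big(\pm(U-\mathbb EU)\ge t\big)\le e^{-bt^2/2}\quad(t\ge0).
$$

*Moreover, $\Lambda(b,\cdot)$ is convex and $L_0(2h)\le\Lambda(b,h)\le6L_0(h/2)+1$. In particular, $-\log\phi_X(h)/L(h)\to1$ in probability when $L(h)\to\infty$.*

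**Lemma 3.3** *Under (H4), there are $b_0\in[1/2,1)$ and $c\in(0,1/3)$, depending only on $a$, such that $\Lambda(b_0,h)\le(1-3c)L(h)$ for all small $h$.*

Take $\sigma=\sqrt{b_0}$. For large integers $k$, choose radii $r_k\downarrow0$ with $L(r_k)=k$. Lemma 3.2 with $t=k^{1/4}$, Lemma 3.3 and the Borel–Cantelli lemma give, for almost every $x$,

$$
V(x;1,r_k)=k+o(k),\qquad V(x;b_0,r_k)\le(1-3c)k+o(k).
$$

Since $V$ is monotone in $h$, assertion (i) follows.

For the upper bound in (ii), apply Lemma 3.1(b) to the law of $\sigma X$ with $\epsilon_n=e^{-cL(h_n)}$. For the lower bound, apply Lemma 3.1(c) with $T_n=\{x:\phi_x(h_n)\ge e^{-3L(h_n)/2}\}$ and $W_n=e^{3L(h_n)/2}$.

For (iii), fix $x$ in the support of $\mu$ satisfying (i). Let $N_0(h)$ and $N_1(h)$ count the clean and the altered curves in $B(x,h)$. These counts are binomial, and their means $m_0(h)$ and $m_1(h)$ are continuous and nondecreasing. By (i),

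$$
\delta_n:=\sup_{h\le\bar h_n}\frac{m_0(h)}{m_1(h)}\longrightarrow0 .
$$

Apply Bernstein's inequality at $h=\infty$ and at one radius for each integer value of either mean. By monotonicity, with probability $1-O(n^{-2})$,

$$
N_0\le2m_0+C\log n\quad\text{and}\quad m_1\le2N_1+C\log n\qquad\text{for all }h.
$$

On this event, the proportion of clean curves in any admissible ball is at most $4\delta_n+O(\log n/k_n)$, which tends to zero. Now apply (2) with $y=y^*$ and arbitrary $r$. ∎

For Hilbert norms, the exponents can be found exactly.

**Theorem 2** *Let $\mathcal F$ be a Hilbert space with norm $\|\cdot\|$. Suppose that the covariance eigenvalues of $X$ satisfy $\lambda_j\sim Cj^{-\alpha}$, with $C>0$ and $\alpha>1$. If $h_n\to0$ and (H3) holds, then, in probability,*

$$
\frac{\log\varepsilon_n^{xy}}{L(h_n)}\to\rho_{xy}-1,\qquad\frac{\log\varepsilon_n^{y}}{L(h_n)}\to\rho_y-1,
$$

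*where*

$$
\rho_{xy}=\left(\frac{\alpha^3\sin(\pi/\alpha)}{\pi(\alpha^2-1)}\right)^{\alpha/(\alpha-1)},\qquad
\rho_y=\frac{2\cos\frac{\pi}{3\alpha}-1}{1-\alpha^{-2}}.
$$

*Moreover, $\rho_{xy}\le\rho_y<1$.*

**Proof.** The required estimates are collected in one lemma.

**Lemma 3.4** *In the setting of Theorem 2 we have $\rho_y<1$. Fix $\epsilon>0$, write $L=L(h)$ and let $h\to0$.*

*(a) There are probability measures $\nu$ and sets $T$ with $\mu(T)\to1$ such that*

$$
\nu(B(x,h))\ge e^{(1-\rho_{xy}-\epsilon)L}\phi_x(h)\ \text{ on }T,\qquad w_T\le e^{(1-\rho_{xy}+\epsilon)L}\ \text{ on }\mathcal F.
$$

*(b) There are sets $T$ and $S$ with $\mu(T)\to1$ and $\mathbb P(X'\in S)\to1$ such that*

$$
\mu(S)\le e^{-(1-\rho_y-\epsilon)L},\qquad w_T\le e^{(1-\rho_y+\epsilon)L}\ \text{ on }S.
$$

Parts (a) and (c) of Lemma 3.1 give both bounds on $\varepsilon_n^y$ and the lower bound on $\varepsilon_n^{xy}$. Since $\varepsilon_n^{xy}\le\varepsilon_n^y$, we get $\rho_{xy}\le\rho_y<1$. The remaining bound follows from Lemma 3.1(b) with $\epsilon_n=e^{-(1-\rho_{xy}-2\epsilon)L}$ and $\epsilon$ small. ∎

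We now let the seminorm vary with $n$. Some requirement of accuracy is needed, because the zero seminorm yields a resistant estimator that ignores $X$.

Let $E_n$ be a space of continuous linear forms of dimension $d=d_n$, with $\mathbb E\ell(X)^2>0$ for every nonzero $\ell\in E_n$. Call $\ell$ a *unit* form if $\mathbb E\ell(X)^2=1$. A deterministic sequence of seminorms and bandwidths *learns* $E_n$ if, for the noiseless responses $Y_i=\ell(X_i)$ and every $r>0$,

$$
\sup_{\ell\in E_n\text{ unit}}\mathbb P\big(\widehat\theta_X\text{ is undefined or }|\widehat\theta_X-\ell(X)|>r\big)\longrightarrow0 .
$$

**Theorem 3** *Let $d\to\infty$ with $d=o(\log n)$, and put $g_n=d\,n^{-4/d}$.*

*(i) The seminorm $\|x\|_n=\sup\{|\ell(x)|:\ell\in E_n\text{ unit}\}$ with $h_n^2=64\,d\,n^{-2/d}$ learns $E_n$. For this choice, w.h.p.,*

$$
\varepsilon_n^{xy}\ge\frac{\beta\tau}{3}\,e^{-1/\tau}\,e^{-2048\,g_n}.
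$$

*(ii) There is $c>0$, depending only on $K$ and $\psi$, such that, if $g_n\to\infty$, every sequence that learns $E_n$ satisfies, w.h.p.,*

$$
\varepsilon_n^{y}\le e^{-c\,g_n}.
$$

*Consequently, $E_n$ can be learnt with either breakdown point bounded away from zero w.h.p. if and only if $g_n$ is bounded. This is the case if $\limsup d\log\log n/\log n<4$, and is not the case if $\limsup d\log\log n/\log n>4$.*

**Proof.** The first of the next two lemmas is the central one. It holds for every continuous seminorm and every $h>0$.

**Lemma 3.5** *For a unit form $\ell$, put $\varrho(\ell)=\mathbb E[\ell(X)\ell(X')]$.*

*(a) For every Borel set $T$, we have $\mathbb E[\ell(X')^2\mathbb 1_{X\in T}]\le\mu(T)+\varrho(\ell)$.*

*(b) Suppose that $\varrho(\ell)\ge\delta>0$ for all unit forms in the span of $d$ forms that are orthonormal in $L^2(\mu)$. Put $\Gamma=\frac18\delta^2d\,e^{-4L(h)/d}$. Then there is a Borel set $S$ with*

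$$
\mu(S)\le e^{-\Gamma/64},\qquad\mathbb P(X'\notin S)\le400/\Gamma .
$$

**Lemma 3.6** *Let $\mu$ be standard Gaussian on Euclidean $\mathbb R^d$, and let $h^2\le d$.*

*(a) If $|x|^2\le2d$, then $\phi_x(h)\ge(h^2/(32d))^{d/2}$.*

*(b) If $0<r\le\sqrt d$ and $T=\{x:|x|^2\ge d-r\sqrt d\}$, then $w_T\le\exp\{r^2/4+h^4/(2d)\}$ everywhere.*

(i) An orthonormal basis of $E_n$ reduces the problem to the setting of Lemma 3.6, with $h^2/d\to0$. By part (a), $n\phi_X(h)\ge2^{d/2}$ w.h.p., so (H3) holds. Rotation invariance gives

$$
\mathbb E(\ell(X')-\ell(X))^2\le h^2/d
$$

for every unit $\ell\in E_n$. By (2), (3) and Markov's inequality, the probability that $\widehat\theta_X$ is defined and $|\widehat\theta_X-\ell(X)|>2r$ is at most $h^2/(d\,r^2\beta_r)$. Hence $E_n$ is learnt.

Now take $r^2=4/\tau$ in Lemma 3.6(b). Chebyshev's inequality gives $\mu(T^c)\le\tau/2$, and $h^4/(2d)=2048g_n$. Lemma 3.1(c) gives the stated bound.

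(ii) Learning forces $\mathbb E(1-\phi_X(h))^n\to0$, which implies (H3). In particular, $\mathbb P(-\log\phi_X(h)\le\log n)\ge1/2$ for large $n$. Lemma 3.2 with $b=1$ and Chebyshev's inequality then give $\mathbb EU\le\sqrt{2\log n}+\sqrt2$. Therefore

$$
L(h)\le\log n+2\sqrt{\log n}+\tfrac32\le\log n+3d. \tag{4}
$$

The last step holds because $g_n\ge1$ implies $\log n\le d^2/4$.

Next we bound $\varrho(\ell)$ from below. Put $t=2/\sqrt\beta$, $T=\{x:\ell(x)>t+2\}$ and $p=\mu(T)$. The number $p>0$ depends only on $\beta$. If $X\in T$ and $|\widehat\theta_X-\ell(X)|\le1$, then (2) shows that $\widehat p_X(\{\ell>t\})>\beta$. By (3) and Lemma 3.5(a),

$$
p-o(1)\le\frac{\mathbb P(X\in T,\ \ell(X')>t)}{\beta}\le\frac{p+\varrho(\ell)}{4},
$$

uniformly over unit $\ell\in E_n$. Thus $\varrho(\ell)\ge p$ for large $n$.

Lemma 3.5(b) now applies with $\delta=p$, and (4) gives $\Gamma\ge p^2e^{-12}g_n/8\to\infty$. Lemma 3.1(a) proves (ii).

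The same argument works along subsequences, which gives the equivalence. For the last assertion, note that $d\,n^{-4/d}$ increases with $d$. At $d=q\log n/\log\log n$ it equals $q(\log n)^{1-4/q}/\log\log n$. ∎

## 4 Comments

1. *Remarks on the kind of contamination:*

   If responses are corrupted independently of the curves, at a rate below $\beta$, then (2) still protects every well-filled ball. The harmful contamination is the one concentrated on a rare set of curves.

   This cannot happen for a norm on $\mathbb R^p$ with $p$ fixed. A ball of radius $h$ is then covered by $5^p$ sets of diameter at most $h$, each contributing at most one to $w_{\mathcal F}$. This is the covering argument of Devroye and Wagner (1980). Under (H3), Lemma 3.1(c) gives $\varepsilon_n^{xy}\ge\beta\tau5^{-p}/3$ w.h.p.

2. *Remarks on the estimator:*

   Hypothesis (H1) contains the kernels allowed by Azzedine *et al.* (2008). Those authors ask for a bounded score whose derivative is bounded away from zero on all of $\mathbb R$. These two requirements are incompatible, so we keep boundedness and monotonicity. Huber's score and the median score both satisfy (H2). The proofs use only (2), so they apply to any local estimator with that property.

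3. *Remarks on the law of the curves:*

   Hypothesis (H4) holds whenever $L_0(h)\asymp h^{-\gamma}(\log(1/h))^{\gamma'}$ with $\gamma>0$; see Li and Shao (2001) for many examples.

   Theorem 1(iii) extends to clean curves having a density with respect to $\mu$ that lies in every $L^q(\mu)$, $q<\infty$, provided the outlying curves keep the law of $\sigma X$. Indeed, Hölder's inequality bounds the clean mass of a ball by $C\phi_x(h)^{1-c}$, so that $\delta_n\to0$ still holds. This covers Brownian motion with a bounded drift.

4. *Remarks on a remedy:*

   The obstruction comes from the use of balls. If $B(x,h)$ is replaced by the cell containing $x$ in a fixed partition, then $w_{\mathcal F}\le1$. The proof of Lemma 3.1(c) gives a breakdown point of at least $\beta\tau/3$ w.h.p., provided $n$ times the mass of the cell of $X$ diverges in probability.

   Under (H3), choose $m_n=o(n)$ with $m_n\phi_X(h_n)\to\infty$ in probability. Draw $m_n$ uncontaminated centres from $\mu$, independently of the sample, and assign each curve to the first centre within distance $h_n$. Then $X$ is assigned w.h.p., and its cell has diameter at most $2h_n$. The probability that this cell has mass below $C/n$ is at most $Cm_n/n\to0$. Such partitions are close to the prototype rules of Györfi and Weiss (2021).

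5. *Remarks on what is not covered:*

   Theorem 1(iii) allows data-driven bandwidths within the stated range. The bounds on the breakdown points concern deterministic bandwidths only. We do not treat kernels that tend to zero at the edge of their support, and we do not identify the exact exponents for the supremum norm.

## 5 Example: fractional Brownian motion

Let $X$ be fractional Brownian motion on $[0,1]$ with Hurst index $H\in(0,1)$. Its eigenvalues satisfy $\lambda_j\sim C_Hj^{-1-2H}$ (Bronski (2003)). In the supremum norm, $L_0(h)\asymp h^{-1/H}$ (see Li and Shao (2001)). For this norm, Azzedine *et al.* (2008) derive their logarithmic rate with $h_n\sim\eta(\log n)^{-H}$. By Lemma 3.2, this bandwidth satisfies (H3) when $\eta$ is large enough.

**Corollary 5.1** *For the supremum norm, suppose that $h_n\to0$ and (H3) holds. Then $\varepsilon_n^y\le\exp(-c_Hh_n^{-1/H})$ w.h.p., for some $c_H>0$. In particular, if $h_n\sim\eta(\log n)^{-H}$, then w.h.p. $n^{1-c}$ altered responses ruin the estimator, for some $c=c(H,\eta)>0$.*

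**Proof.** Choose $d\asymp h^{-1/H}$ with $d\lambda_{2d}\ge4h^2$, and let $\ell_1,\dots,\ell_{2d}$ be the first standardized principal component scores. The supremum norm dominates the $L^2$ norm. Hence the quadratic form $\ell\mapsto\mathbb E(\ell(X)-\ell(X'))^2$ has trace at most $h^2/\lambda_{2d}\le d/4$ on their span.

This form is therefore at most $1/4$ on the unit forms of some $d$-dimensional subspace. There, $\varrho(\ell)\ge1/2$ by the Cauchy–Schwarz inequality. Since $L(h)=O(d)$ by Lemma 3.2, Lemma 3.5(b) applies with $\Gamma\asymp h^{-1/H}$. Conclude by Lemma 3.1(a). ∎

For the $L^2$ norm, Theorem 2 applies with $\alpha=2H+1$. Suppose that (H3) holds and $L(h_n)\sim q\log n$ with $0<q\le1$, so that a typical ball holds $n^{1-q+o(1)}$ curves. The number of alterations needed is then $n^{1-q(1-\rho)+o_{\mathbb P}(1)}$, with $\rho$ as follows.

| $H$ | 0.1 | 0.25 | 0.5 | 0.75 |
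|---|---|---|---|---|
| pairs, $\rho_{xy}$ | 0.060 | 0.412 | 0.721 | 0.840 |
| responses only, $\rho_y$ | 0.935 | 0.958 | 0.976 | 0.985 |

For $H=1/2$, the exact values are $64/(9\pi^2)$ and $4(\sqrt3-1)/3$.

## 6 Appendix

We use standard properties of Gaussian measures: log-concavity, Anderson's inequality, the Poincaré and concentration inequalities, and series expansions (Bogachev (1998)). We also use the inequality of Brascamp and Lieb (1976): if $P$ is the standard Gaussian measure conditioned on a convex set with nonempty interior, then $\operatorname{Var}_Pf\le\int|\nabla f|^2dP$.

**Formulas in finite dimension.** Let $\gamma$ be standard Gaussian on $\mathbb R^N$, and let $D$ be a symmetric convex set with nonempty interior. Put $V(x)=-\log\gamma(x+D)$ and $P_x=\gamma(\,\cdot\mid x+D)$. Denote the mean of $P_x$ by $m(x)$ and its covariance matrix by $I-J(x)$. The function $m$ is odd, and the Brascamp–Lieb inequality gives $0\preceq J\prec I$.

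Substitute $z=x+v$ with $v\in D$, and differentiate under the integral. For polynomials $f$ this gives the familiar identities

$$
\nabla_x\!\int f\,dP_x=\int\nabla f\,dP_x-\operatorname{Cov}_{P_x}(f(z),z),\qquad\nabla V=m,\qquad\nabla^2V=J. \tag{5}
$$

The number $V(x)$ is the relative entropy of $P_x$ with respect to $\gamma$. Gaussian laws maximize entropy for a given covariance, so

$$
2V\ge|m|^2+\operatorname{tr}\big(-\log(I-J)-J\big). \tag{6}
$$

The trace is nonnegative. Hence $|\nabla V|^2\le2V$, and $\sqrt{2V}$ is 1-Lipschitz.

**Truncation.** Almost surely $X=\sum_j\ell_j(X)e_j$, where the $\ell_j$ are continuous linear forms, orthonormal in $L^2(\mu)$. Any finite orthonormal family may be placed first. Put $\Pi_Nx=\sum_{j\le N}\ell_j(x)e_j$. The regressor $\Pi_NX$ falls under the preceding paragraph, with $D=\{z:\|\sum_{j\le N}z_je_j\|\le h\}$.

For $x$ in the support of $\mu$, the function $h\mapsto\mathbb P(\sqrt bX\in B(x,h))$ is positive and log-concave on $(0,\infty)$, hence continuous. Therefore, for $x=0$ and for $\mu$-almost every $x$,

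$$
\mathbb P\big(\|\Pi_N(x-\sqrt bX)\|\le h\big)\longrightarrow\mathbb P\big(\|x-\sqrt bX\|\le h\big)>0. \tag{7}
$$

**Proof of Lemma 3.1** Let $k(x)$ be the number of sample curves in $B(x,h)$. By (H3), $k(X)/(n\phi_X(h))\to1$ in probability. We use the following consequence of Fubini's theorem: if an event involving $X$ and the sample holds w.h.p., then the $\mu$-measure of the test curves for which it holds tends to one in probability.

(a) By (3), w.h.p. the ball around $X$ is nonempty and $\widehat p_X(S_n^c)\le\beta$. Set $Y_i=y$ whenever $X_i\in S_n$. By (2), $\widehat\theta_x\ge y-1$ on a set that does not depend on $y$ and whose measure tends to one in probability. The expected number of changes is $n\mu(S_n)$.

(b) The assumptions imply $n\epsilon_n\to\infty$. Replace $\lfloor n\epsilon_n\rfloor$ pairs by $(Z_i,y)$, with the $Z_i$ drawn independently from $\nu_n$. Given $X$, the number of $Z_i$ in $B(X,h)$ is binomial, and its mean divided by $n\phi_X(h)$ diverges in probability. So w.h.p. the ball is nonempty and its proportion of clean pairs is at most $\beta$. Conclude as in (a).

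(c) Fix a small $\epsilon>0$. Let $G_n$ be the set of $x\in T_n$ such that $k(x)\ge(1-\epsilon)n\phi_x(h)$ and at most $\epsilon n\phi_x(h)$ sample curves lie in $B(x,h)\setminus S_n$. Then $\mu(T_n\setminus G_n)\to0$ in probability.

Suppose that $m$ replacements make $|\widehat\theta_x|$ exceed $1+\max_i|Y_i|$ on a set $\Omega$ of measure at least $\tau$. Let $k_-(x)$ and $k_+(x)$ count the pairs removed from and inserted into $B(x,h)$. For $x\in\Omega$, property (2) forces $k_+>\beta(k-k_-+k_+)$, that is,

$$
(1-\beta)k_++\beta k_->\beta k .
$$

Let $k_\pm'$ count only those pairs whose curves lie in $S_n$. If only responses are changed, or if $S_n=\mathcal F$, then on $\Omega\cap G_n$

$$
(1-\beta)k_+'+\beta k_-'\ge(\beta-2\epsilon)\,n\phi_x(h).
$$

Divide by $n\phi_x(h)$ and integrate over $\Omega\cap G_n$. Each removed or inserted curve contributes at most $W_n/n$ to the corresponding integral. Hence

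$$
mW_n/n\ge(\beta-2\epsilon)\big(\tau/2-\mu(T_n\setminus G_n)\big).
$$

This proves the claim when $\epsilon$ is small. ∎

**Proof of Lemma 3.2** For the regressor $\Pi_NX$, rescaling (6) shows that $U$ is a $b^{-1/2}$-Lipschitz function of a standard Gaussian vector. This gives the variance and tail bounds.

By (7), these variables converge almost surely to a finite limit as $N\to\infty$. Together with the uniform tail bound, this shows that their means are bounded and that the convergence holds in $L^2$. The bounds thus pass to the limit, and

$$
\Lambda_N(b,h)\longrightarrow\Lambda(b,h), \tag{8}
$$

where $\Lambda_N$ refers to $\Pi_NX$.

Convexity in $h$ follows from log-concavity. Anderson's inequality gives $\Lambda(b,h)\ge L_0(h/\sqrt b)\ge L_0(2h)$.

The event $\{\|X\|\le h/2\}$ has probability $e^{-L_0(h/2)}$, and on it $U\le\sqrt{2L_0(h/2)}$. The lower tail bound therefore yields

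$$
\mathbb EU\le(1+b^{-1/2})\sqrt{2L_0(h/2)}.
$$

The remaining claims follow from $2\Lambda=(\mathbb EU)^2+\operatorname{Var}U$. ∎

**Proof of Lemma 3.3** Put $a_1=4a^5$. By (H4), for small $h$,

$$
6L_0(a_1h/2)+1\le\tfrac6{32}L_0(2h)+1<\tfrac12L_0(2h).
$$

Fix such an $h$. By (7), the strict inequality between the outer terms also holds for $\Pi_NX$ when $N$ is large. By (8), it suffices to prove the lemma for these truncated regressors. For them, Lemma 3.2 gives

$$
\Lambda(b,a_1h)\le\tfrac12\Lambda(b,h),\qquad b\in[1/2,1]. \tag{9}
$$

Work in coordinates, with $\xi$ standard Gaussian in $\mathbb R^N$. Let $J(x)$ now denote the matrix associated with the set $D/\sqrt b$ at the point $x/\sqrt b$, so that $\nabla^2V=J/b$. Put

$$
t_1=\mathbb E\operatorname{tr}J(\xi),\qquad t_2=\mathbb E\operatorname{tr}J(\xi)^2 .
$$

The heat equation for $e^{-V}$ reads

$$
\partial_bV=\tfrac12\big(\Delta V-|\nabla V|^2\big).
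$$

Since $|\nabla V(x)|\le|x|/b$ and $0\le\Delta V\le N/b$, we may differentiate under the expectation. The gradient is odd, so the Poincaré inequality gives $\mathbb E|\nabla V|^2\le t_2/b^2$. Thus

$$
\partial_b\Lambda\ge\frac{t_1}{2b^2}\left(\frac{t_1-t_2}{t_1}-(1-b)\right). \tag{10}
$$

We first bound $t_1$ from below. The identity $V(tx;t^2b,th)=V(x;b,h)$ gives

$$
-h\,\partial_hV=\langle x,\nabla V\rangle+2b\,\partial_bV .
$$

By Gaussian integration by parts, the expectation of the right side is at most $t_1/b+t_1\le3t_1$. Convexity in $h$ and (9) then give $\Lambda/2\le3(a_1-1)t_1$. Hence

$$
t_1\ge\Lambda/(6a_1)>0. \tag{11}
$$

Next let $\zeta_1,\dots,\zeta_N\in[0,1)$ be the eigenvalues of $J(\xi)$. Apply Jensen's inequality with the weights $\zeta_j/t_1$, whose expected sum is one. Using (6) and (11), we obtain

$$
\frac{t_1-t_2}{t_1}\ge\exp\Big(\frac1{t_1}\mathbb E\sum_j\zeta_j\log(1-\zeta_j)\Big)\ge\exp\Big(-\frac{2\Lambda+t_1}{t_1}\Big)\ge e^{-1-12a_1}=:\kappa .
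$$

Set $b_0=1-\kappa/2$. On $[b_0,1]$, inequalities (10) and (11) give $\partial_b\Lambda\ge\kappa\Lambda/(24a_1)$. Integrating,

$$
\Lambda(b_0,h)\le e^{-\kappa^2/(48a_1)}\Lambda(1,h).\qquad∎
$$

**Proof of Lemma 3.4** By scaling, assume $\lambda_j\sim j^{-\alpha}$. For $s\ge1$ put $u_j=s\lambda_j$ and $M=s^{1/\alpha}$. If $F$ is continuous and $|F(u)|\le C\log(1+u)$, dominated convergence gives

$$
\frac1M\sum_jF(u_j)\longrightarrow I(F):=\int_0^\infty F(t^{-\alpha})\,dt\qquad(s\to\infty).
$$

Let $\omega=\pi/\sin(\pi/\alpha)$. For $\operatorname{Re}z>0$ we have $I(\log(1+zu))=\omega z^{1/\alpha}$. Differentiating in $z$, and then taking $z=e^{\pm i\pi/3}$, we get

$$
I\Big(\frac u{1+u}\Big)=\frac\omega\alpha,\qquad I\Big(\frac u{(1+u)^2}\Big)=\frac\omega{\alpha^2},\qquad I\big(\log(1+u+u^2)\big)=2\omega\cos\frac\pi{3\alpha}. \tag{12}
$$

*Tilting.* We consider two centred Gaussian measures $\nu$ that are diagonal in the eigenbasis of $\mu$. In case I, $\nu=\mu$. In case II, $\nu$ has eigenvalues $(\lambda_j-1/s)_+$; this is the reverse water-filling measure of rate distortion theory (Berger (1971)). Put

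$$
Z(x)=\int e^{-s\|x-z\|^2/2}\nu(dz),\qquad Q_x(dz)=\frac{e^{-s\|x-z\|^2/2}}{Z(x)}\,\nu(dz),\qquad Q=\mu(dx)Q_x(dz).
$$

Let $\xi_j$ be the standardized coordinates of $x$. A computation in each coordinate shows that, under $Q$,

$$
s\|x-z\|^2=\sum_jq(u_j)\chi_j^2,
$$

with independent standard normal $\chi_j$. Here:

- in case I, $q(u)=\frac u{1+u}+\frac u{(1+u)^2}$ and $-2\log Z=\sum_j\big[\log(1+u_j)+\frac{u_j}{1+u_j}\xi_j^2\big]$;
- in case II, $q(u)=\min(u,1)$ and $-2\log Z=\sum_j\big[\log_+u_j+q(u_j)\xi_j^2\big]$.

All these random sums have variance $O(M)$.

In each case, for small $h$, choose $s$ by continuity so that $sh^2=\sum_jq(u_j)+M^{2/3}$. Then $s\to\infty$ as $h\to0$. By Chebyshev's inequality, the shell

$$
sh^2-2M^{2/3}\le s\|x-z\|^2\le sh^2
$$

has $Q$-probability tending to one. Let $T_0$ be the set of $x$ for which its $Q_x$-probability is at least $1/2$. Then $\mu(T_0)\to1$, and on $T_0$

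$$
\tfrac12e^{-M^{2/3}}\le\frac{\nu(B(x,h))}{Z(x)e^{sh^2/2}}\le1. \tag{13}
$$

*Case I.* By (12), (13) and Lemma 3.2,

$$
h^2\sim\omega(\alpha^{-1}+\alpha^{-2})M^{1-\alpha},\qquad2L\sim\omega(1-\alpha^{-2})M. \tag{14}
$$

Under $Q$, the standardized coordinates of $z$ are independent centred normal variables with variances

$$
v_j=\frac{1+u_j+u_j^2}{(1+u_j)^2}\in[3/4,1].
$$

The law of $z$ has density $f(z)=\int Z(x)^{-1}e^{-s\|x-z\|^2/2}\mu(dx)$ with respect to $\mu$. Under $Q$, the variable $\log f(z)$ is distributed as

$$
G-\tfrac12\sum_j(1-v_j)(\chi_j^2-1),\qquad\text{where}\quad G=\tfrac12\sum_j(v_j-1-\log v_j).
$$

By (12), $2G\sim\omega\big(2-\alpha^{-2}-2\cos\frac\pi{3\alpha}\big)M$. The constant is positive, being the integral of a positive function. Comparison with (14) gives $G\sim(1-\rho_y)L$ and $\rho_y<1$.

Put $S=\{z:|\log f(z)-G|\le\epsilon L/2\}$. Since $\int f\,d\mu=1$, we have $\mu(S)\le e^{-G+\epsilon L/2}$. Bernstein's inequality gives $Q(z\notin S)\le2e^{-c_\epsilon M}$.

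By (13), $dP_x/dQ_x\le2e^{M^{2/3}}$ for $x\in T_0$. Hence

$$
\mathbb P(X'\notin S)\le\mu(T_0^c)+4e^{M^{2/3}-c_\epsilon M}\to0,\qquad w_{T_0}\le2e^{M^{2/3}}f .
$$

This proves (b).

*Case II.* Write $M'$ for the value of $M$ in this case, and put $R=\frac12\sum_j\log_+u_j$. Then

$$
2R\sim\alpha M',\qquad h^2\sim\frac\alpha{\alpha-1}M'^{\,1-\alpha}.
$$

Let $r_\alpha=\alpha^3/(\omega(\alpha^2-1))$. By (14), $(M'/M)^{\alpha-1}\to r_\alpha$, and so

$$
R/L\longrightarrow r_\alpha^{\alpha/(\alpha-1)}=\rho_{xy}.
$$

The formula for $Z$ gives $\log(Z(X)e^{sh^2/2})=-R+o_{\mathbb P}(L)$. Hence the set

$$
T=\Big\{x\in T_0:\ \Big|\log\frac{Z(x)e^{sh^2/2}}{\phi_x(h)}-(1-\rho_{xy})L\Big|\le\frac{\epsilon L}2\Big\}
$$

has measure tending to one. The first inequality of (a) follows from (13).

For the second, we use the usual dual inequality: for every $z\in\mathcal F$,

$$
\int Z(x)^{-1}e^{-s\|x-z\|^2/2}\mu(dx)\le1 .
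$$

Indeed, coordinate $j$ contributes the factor $1$ if $u_j>1$, and $e^{-sz_j^2(1-u_j)/2}$ otherwise, so Fatou's lemma gives the bound. A component of $z$ orthogonal to the support of $\mu$ only decreases the integral.

Restricting the integral to $T\cap B(z,h)$ gives $w_T(z)\le e^{(1-\rho_{xy}+\epsilon)L}$. ∎

**Proof of Lemma 3.5** We first work in $\mathbb R^N$. Let $\xi$ have law $\gamma$, let $\xi'$ have conditional law $P_\xi$, and put $\bar J=\mathbb EJ(\xi)$. Gaussian integration by parts gives

$$
\mathbb E\,\xi\xi'^{\top}=\mathbb E\,\xi\,m(\xi)^\top=\bar J .
$$

Thus the unit form $\langle u,\cdot\rangle$ has $\varrho=u^\top\bar Ju$.

*The neighbour has reduced variance.* The Hermite expansion shows that every centred $F$ satisfies

$$
\mathbb EF^2\le\tfrac12|\mathbb E\nabla F|^2+\tfrac12\mathbb E|\nabla F|^2 .
$$

Apply this to $F=\langle u,m\rangle$, whose gradient is $Ju$. Since $J^2\preceq J$,

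$$
\mathbb E\langle u,m(\xi)\rangle^2\le\tfrac12u^\top(\bar J^2+\bar J)u\le u^\top\bar Ju. \tag{15}
$$

For a unit vector $u$ we also have

$$
\mathbb E[\langle u,\xi'\rangle^2\mid\xi]=1-u^\top J(\xi)u+\langle u,m(\xi)\rangle^2 .
$$

Together with (15), this proves (a) in finite dimension. With $A=\bar J-\bar J^2\succeq0$, it also gives

$$
\mathbb E\,\xi'\xi'^\top\preceq I-\tfrac12A. \tag{16}
$$

*The reduction can be detected.* Put $\Gamma_0=\operatorname{tr}A^2$ and $f(z)=\operatorname{tr}A-z^\top Az$. For $t\ge0$, the inequality $\log(1+v)\ge v-v^2/2$, valid for $v\ge0$, gives $\mathbb Ee^{tf(\xi)}\le e^{t^2\Gamma_0}$. Hence the set $S=\{f\ge\Gamma_0/4\}$ satisfies

$$
\gamma(S)\le e^{-\Gamma_0/64}.
$$

On the other hand, $\mathbb Ef(\xi')\ge\Gamma_0/2$ by (16). By (5) and the Brascamp–Lieb inequality,

$$
\Big|\nabla_x\!\int f\,dP_x\Big|^2\le4\int|\nabla f|^2dP_x .
$$

Decompose the variance by conditioning on $\xi$. Apply the Brascamp–Lieb inequality to the conditional variance and the Poincaré inequality to the conditional mean. With (16), this gives

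$$
\operatorname{Var}f(\xi')\le5\,\mathbb E|\nabla f(\xi')|^2=20\,\mathbb E|A\xi'|^2\le20\,\Gamma_0 .
$$

By Chebyshev's inequality, $\mathbb P(\xi'\notin S)\le320/\Gamma_0$.

*The reduction is large.* By the min–max principle, $\bar J$ has $d$ eigenvalues $\zeta_1,\dots,\zeta_d\ge\delta$. The trace in (6) is a convex function of $J$, and each eigenvalue contributes a nonnegative term to it. Jensen's inequality therefore gives

$$
\sum_{j\le d}\log\frac1{1-\zeta_j}\le2L(h)+d .
$$

By the arithmetic–geometric mean inequality,

$$
\Gamma_0\ge\delta^2\sum_{j\le d}(1-\zeta_j)^2\ge e^{-2}\delta^2d\,e^{-4L(h)/d}. \tag{17}
$$

*Passage to the limit.* Place the given forms first in the series expansion. Define a neighbour $X'_N$ using the seminorm $\|\Pi_N\cdot\|$. By (7), and because spheres are null sets, the density of $(X,X_N')$ with respect to $\mu\otimes\mu$ converges almost everywhere to that of $(X,X')$. Scheffé's lemma gives convergence in total variation.

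By (16) and Hölder's inequality, the products $\ell_i(X)\ell_j(X_N')$ are bounded in $L^{4/3}$. Their expectations therefore converge. Fatou's lemma now proves (a).

Finally, (8), (17) and $e^2<8$ show that $\Gamma_0\ge\Gamma$ for large $N$. Choose $N$ so large that the total variation distance is also at most $80/\Gamma$. The corresponding set $S$ proves (b). ∎

**Proof of Lemma 3.6** Let $g$ be the standard Gaussian density. Let $F(t)=\mathbb Ee^{t\vartheta_1}$, with $\vartheta$ uniform on the unit sphere. Then $F\ge1$, the function $F$ is nondecreasing on $[0,\infty)$, and

$$
\phi_x(h)=g(x)\int_{|v|\le h}e^{-|v|^2/2}F(|x||v|)\,dv. \tag{18}
$$

(a) The ball of radius $h$ contains a cube of side $2h/\sqrt d$. Hence (18) is at least

$$
(2\pi)^{-d/2}e^{-3d/2}(4h^2/d)^{d/2}.
$$

The claim follows because $\pi e^3/2<32$.

(b) The function $F$ solves $F''+(d-1)F'/t=F$. So $u=F'/F\ge0$ satisfies $u(0)=0$ and

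$$
(t^{d-1}u)'=t^{d-1}(1-u^2).
$$

This gives first $u\le t/d$, and then $u\ge t/d-t^3/d^3$. Therefore

$$
\log F(t)\ge\frac{t^2}{2d}-\frac{t^4}{4d^3}.
$$

For $x\in T$, replace $|x|$ in the argument of $F$ by its lower bound $(d-r\sqrt d)^{1/2}$. The integrand in (18) is then at least

$$
\exp\Big(-\frac{rh^2}{2\sqrt d}-\frac{h^4}{4d}\Big)\ge\exp\Big(-\frac{r^2}4-\frac{h^4}{2d}\Big).
$$

Thus, on $T$,

$$
\frac{g(x)}{\phi_x(h)}\le\frac{\exp\{r^2/4+h^4/(2d)\}}{\operatorname{vol}B(0,h)}.
$$

Integration over $T\cap B(z,h)$ completes the proof. ∎
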